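# The Worst-Case Convergence Rate of Semi-Decentralized Pipeline-parallel Training

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SDPipe trains $N$ copies of a model pipeline by letting small groups of workers average their parameters. It requires only that any $P$ consecutive groups of a stage form a connected graph. Its published convergence bound is exponential in $NP$, and general results for decentralized SGD give polynomial bounds that are still loose by powers of $N$. This paper determines the worst-case rate for smooth non-convex objectives, assuming a common data distribution, a schedule independent of the gradient noise, weight stashing, and a constant learning rate. With groups of size $n$ and at most $N^2/n$ mini-batches in flight per pipeline, the mean squared gradient norm over $T$ mini-batches is

$$O\Big(\sqrt{\tfrac{L\Delta\sigma^2}{T}}+\Big(\tfrac{L\Delta\sigma N\sqrt{P\ln(eN/n)}}{T}\Big)^{2/3}+\tfrac{L\Delta N^2P}{T}\Big),$$

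where $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. No constant learning rate improves this rate, including its logarithm, when $N/n$, $Pn/N$ and $T/(N^2P)$ exceed an absolute constant and the rate is below the trivial level $L\Delta$. We also treat groups of varying size. For pairwise groups, the number of mini-batches needed for linear speedup falls from the $O(N^8P^2)$ given by earlier theory to $O(N^4P^2\ln^2N)$.

## 1 INTRODUCTION

Large models are commonly trained by cutting them into $M$ stages and running $N$ replicas of the resulting pipeline. If all replicas of a stage synchronize together, one slow worker delays every pipeline. SDPipe, due to Miao et al. [9], avoids this by averaging only within groups of workers that are ready at about the same time. A scheduler ensures that any $P$ consecutive groups of a stage connect all of its workers.

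The cost of this weak requirement is not well understood. For groups of size $n\ge2$, the network error in Theorem 1 of [9] contains a factor of order at least $MN^4n^{4NP-2}$. The bound is infinite if single-worker groups occur. General analyses of decentralized SGD [2, 6] avoid the exponential, but they charge every gradient for the full mixing time of the schedule. A recent refinement [16] reduces this charge using the whole spectrum of the mixing matrix. It needs one fixed matrix, whereas the groups of SDPipe change arbitrarily.

In this paper, we bound the effect of an arbitrary connected schedule directly. The key observation is that a perturbation at one worker is diluted long before the network has mixed. We quantify this with a Nash-type inequality for group averaging that takes the group size into account. The resulting bound (Theorem 1) is polynomial in all parameters. It covers stages with different groups and different clocks, as well as the stale weights of pipelined execution. Pipeline depth enters only through an additive staleness term.

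We further show that the bound cannot be improved (Theorem 2). The lower bound holds for every constant learning rate, including those too large for Theorem 1. It requires that $N/n_1$ and $Pn_2/N$ exceed a constant, where $n_1$ and $n_2$ are the smallest and largest group sizes, that the run is long enough, and that the pipeline is not extremely deep. The two bounds match up to constants if $n_2\le Pn_1$ or if the variance bounds of the stages add up to $\sigma^2$. Otherwise they match up to a logarithm.

## 2 BACKGROUND & RELATED WORK

### 2.1 Decentralized Data Parallelism

**Changing topologies.** Koloskova et al. [6] analyze decentralized SGD when the averaging steps contract disagreement by a constant factor every $\Theta$ iterations. Even et al. [2] extend this to arbitrary sets of active workers. Their Theorem 4 is the closest general result to ours. Song et al. [15] treat gradient tracking under a similar contraction condition. These works allow more general mixing matrices than we do, and they also treat heterogeneous data.

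**Fixed topologies.** Takezawa et al. [16] replace the inverse spectral gap in the noise term by an average over all eigenvalues. Jadbabaie and Olshevsky [5] relate the disagreement of noisy consensus to hitting times. The idea that noise should be summed over modes, and not charged to the slowest one, comes from this line of work.

### 2.2 Pipelined Model Parallelism

PipeDream [10] introduced the 1F1B schedule and weight stashing, and Ilin and Richtárik [4] study its convergence. AsyncMesh [1] combines asynchronous pipelines with asynchronous averaging. The groups of SDPipe descend from Partial Reduce [8]. We know of no earlier lower bound for the optimization error of SDPipe.

### 2.3 Averaging on Changing Graphs

Nedić et al. [12] bound the variance removed in a connected window by looking at the first communication across each cut of the sorted values. The resulting quadratic dependence on $N$ is attained on a path [13]. Our Lemma 1 builds on their argument, localizes it, and gains a factor of the group size. The passage from such an inequality to polynomial decay, and the use of a first moment for the reverse bound, go back to Nash [11]. Sauerwald and Zanetti [14] study return probabilities of random walks on dynamic graphs. We also use the virtual iterates of Mania et al. [7] and the kinked quadratic of Glasgow et al. [3].

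## 3 CONVERGENCE OF SDPIPE

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\ln^+x=\max\{0,\ln x\}$. All proofs are in the appendices.

### 3.1 Training Model

The parameter vector has blocks $x^1,\dots,x^M$. Worker $(j,i)$ holds a replica of block $j$ for pipeline $i\le N$. All pipelines start from the same point $x_1$. Stage $j$ runs through an infinite sequence of groups $S^j_1,S^j_2,\dots$ with sizes between $n_1$ and $n_2$, where $2\le n_2\le N$. Its $k$-th *operation* is

$$X^j\leftarrow(X^j-\gamma G^j_k)W^j_k. \tag{1}$$

The columns of $X^j$ are the replicas. The matrix $W^j_k$ averages the columns in $S^j_k$ and fixes the others. The matrix $G^j_k$ holds one gradient block for each member of $S^j_k$ and is zero elsewhere.

**Assumption 1. Sync-graph connectivity [9]:** *in every stage, the cliques on any $P$ consecutive groups form a connected graph on the $N$ workers.*

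This forces $(n_2-1)P\ge N-1$.

**Life of a mini-batch.** In its forward pass, a mini-batch *reads* one replica from each stage of its pipeline. Its stochastic gradient is then *drawn* at the vector of blocks that it read, as under weight stashing. Afterwards each block of the gradient is *applied* by one operation of the corresponding stage. The mini-batch is *in flight* from its first read to its last application.

**Assumption 2. Execution:** *the groups and the order of all events are fixed independently of the gradient noise. The mini-batches of a pipeline pass through each event in the same order, and at most $D$ of them are in flight at once. A replica produced by an operation is read at most once.*

The 1F1B loop of [9] alternates reads and operations and has $D\le M+1$.

Number the mini-batches $t=1,2,\dots$ in the order in which they are drawn. Let $y_t$ be the vector read by mini-batch $t$, and let $g_t=\nabla F(y_t)+\xi_t$ be its gradient.

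**Assumption 3. Objective:** *$\nabla F$ is $L$-Lipschitz and $F(x_1)-\inf F\le\Delta$. Conditionally on the earlier draws, $\mathbb E\xi_t=0$, $\mathbb E\|\xi_t\|^2\le\sigma^2$, and $\mathbb E\|\xi^j_t\|^2\le\sigma_j^2$ for each stage $j$.*

The stagewise bounds are no extra restriction, since $\sigma_j=\sigma$ is allowed. We may assume $\sigma^2\le\sum_j\sigma_j^2$.

Let $u_t$ be the average model over the $N$ pipelines at the time of draw $t$. We study

$$\mathrm{Err}=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(u_t)\|^2 .$$

Suppose all stages use the same groups of size $n$ and each operation applies freshly drawn gradients. Then $T=nK$ after $K$ operations, and $\mathrm{Err}$ is the criterion of [9].

### 3.2 Convergence Guarantee

Define

$$\kappa=\frac{n_2}{n_1},\qquad r=\min\Big\{P,\frac N{n_1}\Big\},\qquad \Gamma=\min\{\kappa,r\}\Big(1+\ln^+\frac r\kappa\Big),$$

$$H=n_2P\Big(r+\frac DN\Big),\qquad V=P\Gamma+\frac{n_2PD}{N^2}.$$

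The quantity $H$ measures how the schedule amplifies the true gradients, and $V$ measures how it accumulates noise. Finally, put

$$\chi=1+\ln^+\frac\kappa P,\qquad \hat\sigma^2=\min\Big\{\sum_j\sigma_j^2,\ \chi\sigma^2\Big\}.$$

Thus $\hat\sigma=\sigma$ if $n_2\le Pn_1$ or if $\sum_j\sigma_j^2=\sigma^2$.

**Theorem 1 (Convergence of SDPipe).** *Under Assumptions 1–3, if $\gamma\le c/(LH)$, then*

$$\mathrm{Err}\le\underbrace{\frac{2N\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{N}}_{\text{SGD error}}+\underbrace{C\gamma^2L^2V\hat\sigma^2}_{\text{network error}}. \tag{2}$$

Take groups of equal size $n$ and $D\le N^2/n$. Then $H\asymp NP$ and $V\asymp P\ln(eN/n)$. In the notation of [9], where $\eta=n\gamma/N$ and $K=T/n$, the bound reads

$$\mathrm{Err}\le\frac{2\Delta}{\eta K}+\frac{\eta L\sigma^2}{n}+C\eta^2L^2\sigma^2\,\frac{N^2P\ln(eN/n)}{n^2}\qquad\text{for }\eta L\le\frac{cn}{N^2P}.$$

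The first two terms are those of [9]. The last term of [9] is at least $16M\eta^2L^2\sigma^2N^4n^{4NP-2}$.

**Lockstep recursion.** Miao et al. write (1) with a single clock. It can therefore also be read as an idealized recursion with fresh gradients, in which either the group or all workers take a step. The next statement covers both readings.

**Proposition 1 (Lockstep recursion).** *Let Assumptions 1 and 3 hold, with $\sigma^2=\sum_j\sigma_j^2$ and conditionally independent noise across pipelines. At step $k$, let exactly $n_2$ workers of stage $j$, including all of $S^j_k$, apply block $j$ of a stochastic gradient at their pipeline's current model. Then let $S^j_k$ average. Put $\mu=\min\{M,N/n_2\}$ and $\eta=n_2\gamma/N$, and take $D=0$ in $H$ and $V$. If $\gamma\le c/(\sqrt\mu LH)$, the average models $u_k$ satisfy*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(u_k)\|^2\le\frac{4\Delta}{\eta K}+\frac{2\eta L\sigma^2}{n_2}+C\mu\chi\gamma^2L^2V\sigma^2 .$$

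### 3.3 Optimality

**Theorem 2 (Lower bound).** *There is an absolute constant $C_0$ with the following property. Suppose*

$$N\ge C_0n_1,\qquad P\ge C_0N/n_2,\qquad 1\le D\le Nr,\qquad T\ge C_0NH. \tag{3}$$

*Let $M\ge1$, $L,\Delta,\gamma>0$ and $\sigma\ge0$ be arbitrary, and put $\bar\gamma=\min\{\gamma,1/(LH)\}$. Then some instance satisfying Assumptions 1–3, with $\hat\sigma=\sigma$, has*

$$\mathrm{Err}\ge c\min\Big\{L\Delta,\ \frac{N\Delta}{\bar\gamma T}+\frac{\bar\gamma L\sigma^2}{N}+\bar\gamma^2L^2V\sigma^2\Big\}.$$

Every term of (2) is therefore necessary, and learning rates beyond $1/(LH)$ bring no worst-case gain. The first two conditions in (3) are, up to $C_0$, what is needed for a schedule to exist at all.

**Corollary 1 (Worst-case rate).** *Assume (3), and take the supremum over the instances with $\hat\sigma=\sigma$. Then*

$$\inf_{\gamma>0}\ \sup\ \mathrm{Err}\ \asymp\ \min\Big\{L\Delta,\ \sqrt{\frac{L\Delta\sigma^2}{T}}+\Big(\frac{L\Delta\sigma N\sqrt V}{T}\Big)^{2/3}+\frac{L\Delta NH}{T}\Big\}.$$

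*The upper bound does not need (3).*

Since $H\le NV$, the first summand dominates, up to constants, exactly when $T\gtrsim(L\Delta/\sigma^2)N^4V^2$. We call this threshold the transient length. For equal groups its order is $(L\Delta/\sigma^2)N^4P^2\ln^2(eN/n)$. At fixed $P$, enlarging all groups thus helps only logarithmically in the worst case. Letting the sizes vary costs a factor of about $\min\{\kappa,r\}^2$.

### 3.4 Comparison with General Bounds

Consider one stage, no staleness, and pairwise groups. The worst-case mixing time under Assumption 1 is $\Theta\asymp PN^2$ [12, 13]. Inserting it into the general theorems gives the following transient lengths, in units of $L\Delta/\sigma^2$.

| Workers that step | Earlier theory | This paper |
|---|---|---|
| The group (counted in mini-batches) | $N^4\Theta^2=N^8P^2$ [2] | $N^4P^2\ln^2N$, tight under (3) |
| All workers (counted in iterations) | $N^3\Theta^2=N^7P^2$ [6] | $N^5P^2$ |

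The second row follows from Proposition 1 with $n_1=2$ and $n_2=N$, where the network error is absorbed by the SGD error. Takezawa et al. [16] obtain the exponent $5$ for a fixed ring. Here it holds for every schedule of pairs that satisfies Assumption 1.

## 4 CONCLUSIONS

We showed that two explicit quantities, $H$ and $V$, govern the worst-case convergence of SDPipe, and we proved matching bounds under (3) when $\hat\sigma=\sigma$. We do not claim tightness for groups that are all nearly global, for $D>Nr$, or for the factor $\chi$. Schedules that react to the gradient noise, heterogeneous data, and varying learning rates are outside our analysis.

## A PROOFS OF THE UPPER BOUNDS

For $z\in\mathbb R^N$ with mean $\bar z$, let $\mathcal E(z)=\sum_i(z_i-\bar z)^2$ and $\omega(z)=\max z-\min z$. Averaging a group preserves $\bar z$. It does not increase $\mathcal E$, $\omega$, $\max z$, or $\sum_i\varphi(z_i)$ for any convex $\varphi$. A *window* is a sequence of at most $P$ groups, each of size at least $n_1$, whose cliques form a connected graph.

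### A.1 One Window

**Lemma 1.** *Let a window take $z$ to $z'$, and put $d=\mathcal E(z)-\mathcal E(z')$.*

*(a) If $\min z\le\alpha<\beta\le\max z$ and at most $m$ entries of $z$ lie in $(\alpha,\beta)$, then $(\beta-\alpha)^2\le16(1+2m/n_1)\,d$.*

*(b) $\omega(z)^2\le48\,r\,d$.*

*(c) If $z$ is a probability vector with $\max z\le1/n_1$, then $\mathcal E(z)\le\omega(z)$ and $n_1\omega(z)^3\le320\,d$.*

*Proof.* Fix $\theta\in[\min z,\max z)$. By connectivity, some group meets both $\{i:z_i\le\theta\}$ and $\{i:z_i>\theta\}$. Call the first one the *crossing group* of $\theta$. Earlier groups keep every value on its side of $\theta$. So just before it averages, the crossing group holds a value $\le\theta$ and a value $>\theta$.

(a) Consider an open interval $J\subseteq(\alpha,\beta)$, of length $w$ and midpoint $o$, that contains at most $n_1/2$ entries of $z$. Put $\varphi_J(x)=2\int_J(x-\theta)_+\,d\theta$. We claim that the window decreases $\sum_i\varphi_J(z_i)$ by at least $w^2/16$. Let $S$ be the crossing group of $o$, with values $x_i$ and mean $\bar x$.

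Suppose $\bar x>o+w/4$. For $\theta\in[o,o+w/4]$, averaging $S$ decreases $\sum_{i\in S}(x_i-\theta)_+$ by $\sum_{i\in S}(\theta-x_i)_+\ge\theta-o$. Integrating over $\theta$ gives the claim. The case $\bar x<o-w/4$ is symmetric.

Suppose $|\bar x-o|\le w/4$. Put $\psi(x)=(w^2/4-(x-o)^2)_+$. The function $\varphi_J+\psi$ is continuous and piecewise linear with slopes $0,w,2w$, so it is convex. Hence, up to any time, the decrease of $\sum_i\varphi_J$ is at least the increase of $\sum_i\psi$. Initially $\sum_i\psi\le n_1w^2/8$. Just after $S$ averages, $\sum_i\psi\ge3n_1w^2/16$. The claim follows.

Now sort the entries in $(\alpha,\beta)$ and cut the interval at every $(\lfloor n_1/2\rfloor+1)$-th one. This gives at most $1+2m/n_1$ open intervals $J$, each containing at most $n_1/2$ entries. Since $x^2-\sum_J\varphi_J(x)$ is convex, $d\ge\sum_J|J|^2/16$. The Cauchy–Schwarz inequality gives (a).

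(b) Part (a) with $m=N$ gives $\omega^2\le48(N/n_1)d$. Also, the value ranges of the crossing groups cover $[\min z,\max z)$. A group whose range has length $w$ decreases $\mathcal E$ by at least $w^2/2$. There are at most $P$ groups, so $\omega^2\le2Pd$.

(c) We have $\mathcal E=\sum_iz_i^2-1/N\le\max z-1/N\le\omega$. If $\omega>0$, apply (a) to the upper half of $[\min z,\max z]$, which contains at most $2/\omega$ entries. Since $n_1\omega\le1$, this gives $\omega^2/4\le80d/(n_1\omega)$. ∎

### A.2 Spreading of a Perturbation

**Lemma 2.** *Let $z_0$ be a probability vector with $\max z_0\le1/n_1$. Let $z_q$ be its image after $q$ windows, and write $\mathcal E_q=\mathcal E(z_q)$ and $\omega_q=\omega(z_q)$. Then:*

*(a) $\sum_{q:\,\mathcal E_q\le1/\ell}\ell\,\omega_q^2\le C\Gamma$ for every $1\le\ell\le n_2$;*

*(b) $\sum_q\min\{\mathcal E_q,\ n_2\omega_q^2\}\le C\chi\Gamma$;*

*(c) $\omega_q\le C/\sqrt{n_1q}$ for $q\ge1$.*

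*Proof.* Put $f(x)=\min\{r,1/(n_1x)\}$, a nonincreasing function. Lemma 1 gives

$$\mathcal E_q^2\le\omega_q^2\le320\,f(\mathcal E_q)\,(\mathcal E_q-\mathcal E_{q+1}). \tag{4}$$

(a) By (4), the sum is at most

$$320\,\ell\int_0^{1/\ell}f(x)\,dx\le320\int_0^1\min\{r,\kappa/s\}\,ds=320\,\Gamma .$$

(b) Part (a) handles the terms with $\mathcal E_q\le1/n_2$. For the others, (4) gives $\mathcal E_q\le320\,\tilde f(\mathcal E_q)(\mathcal E_q-\mathcal E_{q+1})$. Here $\tilde f(x)=f(x)/x$ for $x\ge1/n_2$, and $\tilde f$ is constant on $[0,1/n_2]$. This function is nonincreasing, and

$$\int_0^\infty\tilde f=\min\{\kappa,r\}\Big(2+\ln^+\frac\kappa r\Big).$$

Since $\kappa\le N/n_1$, we have $\ln^+(\kappa/r)=\ln^+(\kappa/P)$.

(c) Lemma 1(c) gives $\mathcal E_{q+1}\le\mathcal E_q-n_1\mathcal E_q^3/320$. Hence $\mathcal E_{q+1}^{-2}\ge\mathcal E_q^{-2}+n_1/160$, and $\mathcal E_q\le\sqrt{160/(n_1q)}$. Summing Lemma 1(c) over the indices $q,\dots,2q$ gives $q\,n_1\omega_{2q}^3\le320\,\mathcal E_q$. This proves (c) for even indices. The rest follows from monotonicity and $\omega_1\le1/n_1$. ∎

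Fix a stage and drop its superscript. Consider finitely many *writes* $s$ and *reads* $t$. A write has a worker $i_s$ and an operation index $k_s^+\ge1$. A read has a worker $i_t$ and an index $k_t^-\ge0$. Define

$$B_{ts}=\big[W_{k_s^+}\cdots W_{k_t^-}\big]_{i_s,i_t}-\frac1N\quad\text{if }k_s^+\le k_t^-,\qquad B_{ts}=0\quad\text{otherwise}.$$

**Lemma 3.** *Let $\mu\ge1$. Suppose each index $k\ge1$ carries at most $n_2$ writes and at most $\mu n_2$ reads, and that these reads are at distinct workers. Then:*

*(a) $\|B\|_{\rm op}\le C\sqrt\mu\,n_2Pr$;*

*(b) $\sum_tB_{ts}^2\le C\mu\chi P\Gamma$ for every $s$;*

*(c) $\|B\|_F^2\le CTP\Gamma$, provided there are at most $T$ writes and $T$ reads, and for every $k\ge1$ the writes and the reads of index $k$ are each at distinct members of $S_k$.*

*Proof.* (a) Fix scalars $h_s$ and start from $z=0$. At each index, add $h_s$ to entry $i_s$ for the writes of that index, and then average. Then $(Bh)_t$ is the deviation of entry $i_t$ from the mean after operation $k_t^-$.

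Divide the operations into windows of length $P$. Let $\mathcal E_q$ and $\omega_q$ refer to the state at the start of window $q$, and let $f_q=\sum|h_s|$ over its writes. Throughout the window, the state is within $\ell^1$-distance $f_q$ of the state that would arise without these writes. By Lemma 1(b),

$$\mathcal E_{q+1}\le\mathcal E_q-\frac{\omega_q^2}{48r}+2\omega_qf_q+f_q^2\le\mathcal E_q-\frac{\omega_q^2}{96r}+97rf_q^2 .$$

Thus $\sum_q\omega_q^2\le Cr^2\sum_qf_q^2$. Moreover, $\sum_qf_q^2\le n_2P\|h\|^2$. Window $q$ has at most $\mu n_2P$ reads, each of magnitude at most $\omega_q+f_q$. This proves (a).

(b) Follow a unit mass placed at worker $i_s$. The reads of one index contribute at most $\min\{\mathcal E,\mu n_2\omega^2\}$, evaluated at the current vector. The first $P$ indices therefore contribute at most $P\le P\Gamma$. By then worker $i_s$ has joined a group, so every entry is at most $1/n_1$. Lemma 2(b) bounds the rest.

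(c) Fix $s$ and put $\ell=|S_{k_s^+}|$. After operation $k_s^+$, the unit mass is uniform on $\ell$ workers, so $\mathcal E\le1/\ell$. By Lemma 2(a), the reads with $|S_{k_t^-}|\le\ell$ contribute at most $P\sum_q\ell\omega_q^2\le CP\Gamma$ to column $s$.

In every remaining pair $(t,s)$, the group of the write is smaller than the group of the read. Each $W_k$ is symmetric, and a reversed window is a window. We may therefore apply the same argument backwards in time from a fixed read $t$, extending the finite reversed sequence by arbitrary windows. These pairs contribute at most $CP\Gamma$ to row $t$. Summing over columns and rows proves (c). ∎

### A.3 Pipeline Staleness

Put $\alpha=\gamma/N$, and define the virtual iterates by $v_1=x_1$ and $v_{t+1}=v_t-\alpha g_t$.

**Lemma 4.** *For each stage $j$, both $y_t^j-v_t^j$ and $u_t^j-v_t^j$, for $t\le T$, have the form $-\gamma\sum_{s<t}A_{ts}g_s^j$. In each case $A$ is a deterministic matrix with*

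$$\|A\|_{\rm op}\le CH,\qquad\|A\|_F^2\le CTV,\qquad\max_s\sum_tA_{ts}^2\le C\chi V .$$

*Proof.* Let $i_t$ be the pipeline of mini-batch $t$. Let $k_t^-$ be the operation that produced the replica it reads, with $k_t^-=0$ for the initial replica. Let $k_t^+$ be the operation that applies it, and let $k_t$ be the number of operations completed before its draw.

For $y_t^j$, the coefficient is $B_{ts}$ if $k_s^+\le k_t^-$, and it is $-1/N$ for the other $s<t$. For $u_t^j$, it is $-1/N$ if $s<t$ and $k_s^+>k_t$, and zero otherwise. Lemma 3 applies to $B$ with $\mu=1$. It remains to locate the pairs $s<t$ with $k_s^+>k_t^-$.

Consider the operations in $(k_t^-,k_t]$ that contain $i_t$. They apply earlier mini-batches of that pipeline which were in flight, together with $t$, at the time of the read. There are at most $D-1$ of these. Every worker appears in any $P$ consecutive groups, so $k_t-k_t^-<DP$. Likewise, counting the mini-batches in flight at draw $s$ gives $k_s^+-k_s\le DP$. Hence $k_s^+>k_t^-$ implies $k_t-k_s<2DP$.

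Of the mini-batches $s,\dots,t-1$, at most $ND$ are in flight at draw $t$. The others were applied by operations in $(k_s,k_t]$. Since $N\le n_2P$,

$$t-s\le ND+2n_2DP\le3n_2DP .$$

The entries $-1/N$ thus lie in a band of width $3n_2DP$. This part of $A$ has operator norm at most $3n_2DP/N$ and squared column norms at most $3n_2DP/N^2$. ∎

### A.4 Proof of Theorem 1

Write $h_t=\nabla F(y_t)$ and $\Sigma=\sum_t\mathbb E\|h_t\|^2$. Apply Lemma 4 in each stage, separating $h_s$ from $\xi_s$. The vectors $\xi_s$ are martingale differences, so the noise contributes

$$\sum_j\sum_{t,s}(A^j_{ts})^2\,\mathbb E\|\xi_s^j\|^2 .$$

This is at most $CTV\sum_j\sigma_j^2$ by the Frobenius bound, and at most $CTV\chi\sigma^2$ by the column bound. Therefore

$$\sum_t\mathbb E\big(\|y_t-v_t\|^2+\|u_t-v_t\|^2\big)\le C\gamma^2H^2\Sigma+C\gamma^2TV\hat\sigma^2. \tag{5}$$

Smoothness gives

$$\mathbb EF(v_{t+1})\le\mathbb EF(v_t)-\alpha\mathbb E\langle\nabla F(v_t),h_t\rangle+\tfrac12\alpha^2L\big(\mathbb E\|h_t\|^2+\sigma^2\big).$$

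Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and sum over $t$ to obtain

$$\sum_t\mathbb E\|\nabla F(v_t)\|^2+(1-\alpha L)\Sigma\le\frac{2\Delta}\alpha+\alpha L\sigma^2T+L^2\sum_t\mathbb E\|y_t-v_t\|^2. \tag{6}$$

For every point $x$ we have $\|\nabla F(u_t)\|^2\le\frac32\|\nabla F(x)\|^2+3L^2\|u_t-x\|^2$. Combine the cases $x=v_t$ and $x=y_t$ with weights $2/3$ and $1/3$. Together with (5) and (6), this yields

$$T\cdot\mathrm{Err}\le\frac{2\Delta}\alpha+\alpha L\sigma^2T+C\gamma^2L^2TV\hat\sigma^2-\Big(\frac12-\alpha L-C\gamma^2L^2H^2\Big)\Sigma .$$

The last bracket is nonnegative when $\gamma LH\le c$. ∎

### A.5 Proof of Proposition 1

At most $\mu n_2$ pipelines take a step in some stage at time $k$. Let $e_k$ be the sum of $\|x_k^i-u_k\|^2$ over these pipelines, where $x_k^i$ is the model of pipeline $i$. Put $e=\sum_k\mathbb Ee_k$ and $G=\sum_k\mathbb E\|\nabla F(u_k)\|^2$.

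The average model takes a step of length $\eta$ in a direction with variance at most $\sigma^2/n_2$. The conditional mean of this direction is within squared distance $L^2e_k/n_2$ of $\nabla F(u_k)$. Since $\eta L\le1$, the argument for (6) gives

$$G\le\frac{2\Delta}\eta+\frac{K\eta L\sigma^2}{n_2}+\frac{L^2e}{n_2}.$$

The true gradient blocks applied at time $k$ have total squared norm at most $2n_2\|\nabla F(u_k)\|^2+2L^2e_k$. Parts (a) and (b) of Lemma 3, applied in each stage, give

$$e\le C\mu\gamma^2H^2(n_2G+L^2e)+C\mu\chi\gamma^2Vn_2K\sigma^2 .$$

By the condition on $\gamma$, it follows that $L^2e/n_2\le G/2+C\mu\chi\gamma^2L^2VK\sigma^2$. Substituting this above finishes the proof. ∎

## B PROOFS OF THE LOWER BOUNDS

Assume (3). Then $r\ge C_0$, $H\asymp n_2Pr$ and $V\asymp P\Gamma$. All stages use the same groups. For each operation, the members read, draw, and apply one mini-batch each, so at most one mini-batch per pipeline is in flight. The objective and the noise involve only the last block, which gives $\hat\sigma=\sigma$.

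A small absolute constant $\nu\le1/8$ is fixed in Section B.3, and $C_0$ is chosen last. The constants in Lemma 5 do not depend on $\nu$.

### B.1 A Chain Schedule

Let $m=\lfloor r/16\rfloor$ and $a=\min\{n_2,\lfloor\nu N\rfloor\}$. We use two values of $n$, namely $\max\{2,n_1\}$ and $\max\{2,\lceil N/r\rceil\}$. In both cases $n\le2N/r$, and for large $C_0$,

$$n_1\le n\le a,\qquad a\ge\nu n_2/2,\qquad a+mn\le N/4 .$$

Cover the workers by intervals $I_0,I_1,\dots$, each beginning at the last worker of its predecessor. The *anchor* is $I_0=\{1,\dots,a\}$. The intervals $I_1,\dots,I_m$ have size $n$. The remaining ones have size $a$, and the final one is shifted left so that it ends at $N$. Intervals whose indices have equal parity are disjoint.

A *period* consists of $p=\lfloor P/2\rfloor$ operations on the anchor, then the odd intervals, then the other even intervals. Its length is at most $P/2+P/16+2N/a\le P$, so the periodic schedule satisfies Assumption 1. Each period has $ap\ge\nu C_0N/6$ anchor mini-batches and at most $2N$ others.

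An *impulse* starts as the uniform probability vector on the anchor and then follows the averaging steps. It has *age* $q$ during the $q$-th period after the one in which it started. Let $\pi_q^*$ be its value on the anchor during the anchor operations at age $q$. Put

$$\phi(i)=\min\{(i-a)_+,\ m(n-1)\}.$$

**Lemma 5.** *An impulse $\pi$ of age $q$ is nonincreasing in the worker index. It satisfies $\pi(1)\le1/N+C/\sqrt{nq}$ for $q\ge1$, and*

$$\sum_i\phi(i)\pi(i)\le\min\Big\{\frac{n(q+1)}a,\ C\sqrt{n(q+1)}\Big\}.$$

*Proof.* Averaging an interval preserves monotonicity. The bound on $\pi(1)$ is Lemma 2(c) with $n$ in place of $n_1$.

The function $\phi$ is constant on every interval except $I_1,\dots,I_m$, where it has slope one. The interior entries of each such interval are always equal. So averaging it raises $\sum_i\phi(i)\pi(i)$ by $(n-1)/2$ times the difference of its two end values. Over disjoint intervals, these differences add up to at most $\pi(1)$. One period therefore raises the sum by at most $n\pi(1)$.

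Using $\pi(1)\le1/a$ gives the first bound. Using the decay of $\pi(1)$ gives $1+nq/N+C\sqrt{nq}$, which proves the second bound when $nq\le N^2$. For larger $q$, use $\phi\le N$. ∎

### B.2 The Noise Terms

**Lemma 6.** *If $\bar\gamma LT\ge N$, some instance has $\mathrm{Err}\ge c(\bar\gamma L\sigma^2/N+\bar\gamma^2L^2V\sigma^2)$.*

*Proof.* Use the chain with $n=\max\{2,n_1\}$. We first show that

$$ap\sum_{q=1}^{\lfloor Nr\rfloor}(\pi_q^*-1/N)^2\ge cV. \tag{7}$$

Suppose $0<x\le m(n-1)$ and $\sum_i\phi(i)\pi(i)\le x/2$. Then at least half of the mass lies on workers $i<a+x$. Since $a+x\le N/4$, monotonicity gives $\pi_q^*-1/N\ge1/(4(a+x))$. Let $c_0$ be a small absolute constant.

* If $a\ge c_0mn$, take $x=m(n-1)$. By Lemma 5, this is allowed for $q+1\le am/4$. The left side of (7) is then at least $c\cdot ap\cdot am/a^2\ge cPr\ge cP\Gamma$.
* If $a<c_0mn$, take $x=C\sqrt{nq}$ for $a^2/n\le q\le cm^2n$. The left side is then at least $c(ap/n)\ln(emn/a)$. Since $a/n\ge c\kappa$ and $mn/a\ge\max\{1,r/(32\kappa)\}$, this is at least $cP\Gamma$.

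This proves (7).

**The instance.** Let $L'=\min\{L,\varepsilon/(\gamma H)\}$ for a small constant $\varepsilon$. Take

$$F'(x)=L'(3x-|x|)/4,\qquad x_1=0,$$

with independent $\mathcal N(0,\sigma^2)$ noise. The starting point is the minimizer. With $\alpha=\gamma/N$, we have $\gamma L'\ge\varepsilon\bar\gamma L$ and $\alpha L'T\ge\varepsilon$.

For a random sequence, write $\|x\|^2=T^{-1}\sum_{t\le T}\mathbb Ex_t^2$. Put $h_t=F'(y_t)$ and $\zeta=\gamma\sigma\sqrt V$. By Lemma 4,

$$y=v+Z-\gamma Ah,\qquad Z=-\gamma A\xi,\qquad\|Z\|\le C\zeta .$$

Since $\|\gamma Ah\|\le C\varepsilon\|y\|$, for small $\varepsilon$ we obtain

$$\|y\|\le2\|v\|+C\zeta,\qquad\|y-Z\|\le2\|v\|+C\varepsilon\zeta. \tag{8}$$

**Bias.** Each $Z_t$ is a centered Gaussian. Consider a mini-batch $t$ that comes after the first $Nr$ periods and belongs to an anchor operation other than the first of its period. By (7), $Z_t$ has variance at least $c\zeta^2$. These mini-batches make up at least a quarter of each such period, and the first $Nr$ periods contain at most $NH\le T/C_0$ mini-batches. Hence

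$$\sum_{t\le T/2}\mathbb E|Z_t|\ge c_1T\zeta,$$

with $c_1$ independent of $\varepsilon$. Since $\mathbb EF'(Z_t)=-L'\,\mathbb E|Z_t|/4$, inequality (8) gives, for $T/2\le t<T$,

$$\mathbb Ev_{t+1}=-\alpha\sum_{s\le t}\mathbb EF'(y_s)\ge\alpha L'T\Big(\frac{c_1\zeta}4-2\|v\|-C\varepsilon\zeta\Big).$$

Fix $\varepsilon$ so that $C\varepsilon\le c_1/16$. Then either $\|v\|\ge c_1\zeta/32$, or $\mathbb Ev_{t+1}\ge\varepsilon c_1\zeta/8$ for all these $t$. In both cases $\|v\|\ge c\zeta$. By (8), it follows that $\|h\|\le CL'\|v\|$.

**Variance.** Expanding $v_{t+1}^2$ and summing gives $\mathbb Ev_t^2\ge\alpha^2\sigma^2(t-1)-2\alpha T\|v\|\|h\|$. Averaging over $t$ gives

$$\|v\|^2\ge\alpha^2\sigma^2T/4-C\alpha L'T\|v\|^2 .$$

Since $\alpha L'T\ge\varepsilon$, we conclude that $\|v\|^2\ge c\alpha\sigma^2/L'$.

**The average model.** The points $u_t$ and $v_t$ differ only by gradients of the current operation. Hence

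$$\|u-v\|\le\alpha\big(n_2\|h\|+\sqrt{n_2}\,\sigma\big)\le C\big(\alpha n_2L'+\sqrt{\alpha n_2L'}\big)\|v\| .$$

Here $\alpha n_2L'\le1/H\le1/C_0$, so $\|u\|\ge\|v\|/2$. Finally, $|F'(x)|\ge L'|x|/2$. Thus $\mathrm{Err}\ge cL'^2(\zeta^2+\alpha\sigma^2/L')$, which is the claim. ∎

### B.3 Large Learning Rates

For large $\gamma$, we steer the workers so that their average enters a region that no worker visits. We then place a large gradient in that region.

**Lemma 7.** *If $\gamma\ge C/(LH)$, some instance with exact gradients has $\mathrm{Err}\ge cL\Delta NH/T$.*

*Proof.* Use the chain with $n=\max\{2,\lceil N/r\rceil\}$, and put $\Lambda=apN/n\asymp H$. Now $m(n-1)\ge N/64$, so $i\le a+64\phi(i)$ for every worker $i$. By Lemma 5, an impulse of age $q$ satisfies

$$\sum_ii\,\pi(i)\le\nu N+C\sqrt{n(q+1)}. \tag{9}$$

We choose small constants $\beta,\theta,\tau,\varepsilon,\nu$ in this order, and then $C_0$. Put

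$$Q=\lceil\beta^2N^2/n\rceil,\qquad R=\lceil\tau^2N^2/n\rceil .$$

We consider only the periods $0,\dots,Q+4R-1$. We may assume $Q+4R\le2\beta^2N^2/n$. These periods contain at most $NH\le T$ mini-batches.

**Step 1: a reference process.** Let $z$ start at zero and follow the averaging steps. Each anchor mini-batch adds $1/\Lambda$ to its worker before the averaging, and other mini-batches add nothing. Thus every period injects an impulse of weight $n/N$. The mean of $z$ is at most $2\beta^2$, and Lemma 5 gives $0\le z\le C$. Let $z^*$ be the largest entry of $z$ before period $Q$. We claim:

1. From period $Q$ on, $z(i)\ge4\beta^2$ for $i\le\theta N$.
2. Before period $4R$, $z(i)\le\tau^2/4$ for $i>\theta N$.
3. From period $Q+R$ on, $z\ge z^*+\tau^2/2$ on the anchor after each anchor operation.

For claim 1, take an impulse with age in $[Q/2,Q]$. For an absolute constant $C_1$, its first moment is at most $C_1\beta N$ and its entries are at most $C_1/(\beta N)$. At least half of its mass lies on $i\le2C_1\beta N$. With $\theta=\beta/(4C_1)$, at most a quarter lies on $i\le\theta N$. By monotonicity, $\pi(i)\ge1/(8C_1\beta N)$ for $i\le\theta N$. Summing over at least $Q/2$ ages gives $z(i)\ge\beta/(16C_1)$, which is at least $4\beta^2$ for small $\beta$.

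For claim 2, monotonicity and (9) give $\pi(i)\le C\tau N/i^2$ at ages below $4R$. Summing over these ages gives $z(i)\le C\tau^3/\theta^2$, which is at most $\tau^2/4$ for small $\tau$.

For claim 3, note that $z^*=(n/N)\sum_{q=0}^{Q-1}\pi_q^*$, and that $\pi_0^*=1/a$ and $\pi_q^*\ge1/N$. The value in question is at least

$$\frac nN\sum_{q=1}^{Q+R}\pi_q^*\ge z^*-\frac1N+\tau^2 .$$

**Step 2: a planar trajectory.** Let $\varphi$ be smooth and nondecreasing, equal to $0$ below $z^*+\tau^2/4$ and to $1$ above $z^*+\tau^2/2$. Run the schedule from the origin, with learning rate $1/\Lambda$, on

$$U(x,w)=-x-\varepsilon w\varphi(x).$$

The coordinates of $-\nabla U$ are $1+\varepsilon w\varphi'(x)$ and $\varepsilon\varphi(x)\in[0,\varepsilon]$.

Each worker takes at most two non-anchor steps per period, one in each family of disjoint intervals. If these steps have size at most $f/\Lambda$, their total effect on any entry is at most $f\rho$, where

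$$\rho=\frac{2N^2}{n\Lambda}=\frac{2N}{ap}\le\frac{12}{\nu C_0}.$$

Averaging is linear and preserves nonnegativity. Hence $0\le w\le\varepsilon(z+\rho)\le C\varepsilon$. For small $\varepsilon$ and $\rho$, it follows that

$$z\le x\le(1+C\varepsilon^2/\tau^2)(z+\rho)\le z+\tau^2/4. \tag{10}$$

By (10), $\varphi$ vanishes at all replicas before period $Q$, so $w=0$ until then. Afterwards, $w$ is at most $\varepsilon$ times the sum of $\rho$ and a copy of $z$ delayed by $Q$ periods. By claims 1 and 2, every point that is read satisfies

$$x\ge4\beta^2\qquad\text{or}\qquad w\le\varepsilon\tau^2/2. \tag{11}$$

By claim 3, from period $Q+R$ on, all anchor operations except possibly the first of each period have $\varphi=1$. The mean of $w$ thus grows by at least $\varepsilon n/(2N^2)$ per period. During the last $R$ periods, the average model therefore satisfies

$$\bar x\le3\beta^2\qquad\text{and}\qquad\bar w\ge\varepsilon\tau^2. \tag{12}$$

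**Step 3: the objective.** Choose a smooth $\psi(x,w)\in[0,1]$ that vanishes on the set (11) and equals one on the set (12). Multiply $U$ by a smooth cutoff to get a compactly supported $\tilde U$ that agrees with $U$ near the box containing the trajectory. These choices can be made so that $\tilde U$, the function $\psi(x,w)\sin s$, and their Hessians are bounded by an absolute constant $C_2$.

With $\lambda^2=\Delta/(2L)$, define $F$ on $\mathbb R^3$ by

$$F(\lambda x,\lambda w,\lambda s)=\lambda^2\Big[\frac{\tilde U(x,w)}{\gamma\Lambda}+\frac L{2C_2}\,\psi(x,w)\sin s\Big].$$

If $\gamma\ge2C_2/(L\Lambda)$, then $F$ is $L$-smooth and $\sup F-\inf F\le\Delta$.

At $s=0$, the gradient of the second summand points along the third coordinate and is proportional to $\psi$. By (11), it vanishes at every point that is read. So the run on $F$ from the origin, with learning rate $\gamma$, is the trajectory of Step 2 scaled by $\lambda$, with $s=0$.

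By (12), $\|\nabla F(u_t)\|\ge L\lambda/(2C_2)$ throughout the last $R$ periods. These periods contain at least $Rap\ge\tau^2N\Lambda\ge cNH$ mini-batches, which proves the lemma. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

Let $G^2=\min\{L\Delta,\ N\Delta/(2\gamma T)\}$ and $x_1=0$. Define $F'=-G$ up to the point $\Delta/(2G)$. Beyond it, let $F'$ increase with slope $L$ until it reaches zero, and remain zero afterwards. Then $F(0)-\inf F\le\Delta$. With exact gradients and the chain schedule,

$$u_t\le\frac{\gamma GT}N\le\frac\Delta{2G},$$

so $\mathrm{Err}=G^2$.

Use this instance when $\gamma\le C/(LH)$, and Lemma 7 otherwise. For every $\gamma$, we obtain an instance with

$$\mathrm{Err}\ge c\min\{L\Delta,\ N\Delta/(\bar\gamma T)\}.$$

If $\bar\gamma LT<N$, this proves Theorem 2. Otherwise, take the worse of this instance and the one from Lemma 6. ∎

For the upper bound in Corollary 1, apply Theorem 1 with

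$$\gamma=\min\Big\{\frac c{LH},\ N\sqrt{\frac\Delta{L\sigma^2T}},\ \Big(\frac{N\Delta}{L^2V\sigma^2T}\Big)^{1/3}\Big\}.$$

The cap $L\Delta$ follows by letting $\gamma\to0$, since $\|\nabla F(x_1)\|^2\le2L\Delta$.

For the lower bound, $\bar\gamma\le1/(LH)$ gives $N\Delta/(\bar\gamma T)\ge L\Delta NH/T$. Pairing $N\Delta/(\bar\gamma T)$ with each of the two noise terms in Theorem 2, and using the arithmetic–geometric mean inequality, gives the other two summands. ∎
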